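\documentclass[preprint,sort&compress,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\Proof{\noindent{\bf Proof.}~}
\def\qed{\hfill$\square$\smallskip}
\def\Re{\mathrm{Re}\,}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Second Moment Boundedness of Scalar Stochastic Equations with Several Drift Delays: Nowhere Analytic Boundaries and a Criterion for Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear stochastic differential equations with one delay, Wang, Li and Lei described second moment boundedness by a characteristic function. This paper proves two limits on extending that description to several delays. We consider a scalar equation with discrete delays in the drift, nonzero delay coefficients and undelayed multiplicative noise. First, for two delays $1$ and $\tau$, the growth rate of the second moment is nowhere analytic in $\tau$, and so is the critical noise intensity wherever the drift is stable. At $\tau=p/q$ in lowest terms these functions have exactly $p+q$ derivatives, and we compute the jump of the next one. Hence no nontrivial analytic equation relates them to the delay. Next, for any number of fixed distinct delays, the characteristic function is elementary if the delays are commensurate, and satisfies no algebraic differential equation otherwise. In the latter case no elementary equation in the coefficients describes the boundary of the boundedness region.
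\end{abstract}

\end{frontmatter}

\section{Introduction}

The stability of a linear delay differential equation is governed by a characteristic function which is elementary, and analytic in the coefficients and the delays, however many discrete delays there are. It is natural to look for such a function for the second moment of a stochastic equation.

In this paper we study the scalar It\^o equation
\begin{equation}\label{sdde}
dx(t)=\Big[ax(t)+\sum_{i=1}^{\ell}b_ix(t-\tau_i)\Big]dt+\big[\mu+\sigma x(t)\big]dW.
\end{equation}
The coefficients are real, $\sigma>0$, $\tau_i>0$, and the initial function $\phi$ is deterministic and continuous. The delays are \emph{commensurate} if all ratios $\tau_i/\tau_j$ are rational.

Lei and Mackey \cite{LeiM} obtained a characteristic function for the second moment of scalar equations with one delay. Wang, Li and Lei extended it to distributed delays \cite{WLL1} and to systems with one discrete delay \cite{WLL2}. Their function contains Laplace transforms of products of fundamental solutions, and they point out that applications need criteria in terms of the coefficients. Appleby, Mao and Riedle \cite{AMR} characterized scalar mean square stability by an integral of the same type. Recently Appleby and Tai \cite{AT} gave an explicit characteristic determinant for systems whose only delay is in the noise. They also survey later work, including that of Iklodi and Dankowicz on stability boundaries.

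The integrals in question have closed forms for one delay \cite{KM} and, in any dimension, for commensurate delays \cite{JVM,Kh}. For incommensurate delays they are treated by approximation \cite{EK}. To our knowledge, it was not known whether a closed form exists in that case, nor what the exact regularity in the delays is.

We answer both questions for \eqref{sdde} when all $b_i\neq0$. Let $\beta_0$ be the growth rate of the second moment for $\mu=0$. When the drift is stable and $\mu\ne0$, let $\sigma_*$ be the noise intensity at which boundedness is lost.

For two delays $1$ and $\tau$, we show that $\beta_0$ and $\sigma_*$ have exactly $p+q$ derivatives at each reduced fraction $\tau=p/q$. At each irrational $\tau$ they have a convergent Taylor series, which represents them on no interval. Derivative jumps caused by the breaking points of solutions are known in parameter estimation \cite{BP}, and rational delay ratios affect the shape of deterministic stability regions \cite{MB}. In deterministic equations, however, simple characteristic roots remain analytic in the delays.

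For fixed distinct delays, we show that the characteristic function satisfies an algebraic differential equation if and only if the delays are commensurate. No genericity or Diophantine condition is needed. The proof passes to a formal Dirichlet series, as in Ostrowski \cite{Os}, and extracts from it the generating function of a sampled fundamental solution. We then combine Hurwitz's argument \cite{Hu} on prime denominators of Taylor coefficients with a count of primes of the form $\lfloor n\theta\rfloor$.

Section 2 collects preliminaries. Section 3 recalls the second moment theory and the commensurate case. Section 4 treats the dependence on the delay (Theorem \ref{Thm-reg}), and Section 5 treats incommensurate delays (Theorems \ref{Thm-DA} and \ref{Thm-boundary}). Two technical proofs are given in the appendices.

\section{Preliminaries}

Consider the deterministic equation
\begin{equation}\label{dde}
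x'(t)=ax(t)+\sum_{i=1}^{\ell}b_ix(t-\tau_i).
\end{equation}
Let $x_\phi$ be its solution with initial function $\phi$. Let $X$ be its fundamental solution, so that $X(0)=1$ and $X(t)=0$ for $t<0$. Put
$$
h(s)=s-a-\sum_{i=1}^{\ell}b_ie^{-s\tau_i},\qquad \alpha_0=\max\{\Re s:h(s)=0\}.
$$
The maximum exists, both $X$ and $x_\phi$ are $O(e^{\alpha t})$ for every $\alpha>\alpha_0$, and $\mathcal L(X)(s)=1/h(s)$ for $\Re s>\alpha_0$; see \cite{Hale}. Roots with $\Re s\ge\alpha$ satisfy $|s|\le|a|+\sum|b_i|e^{-\alpha\tau_i}$. Hence the condition $\alpha_0<\alpha$ is open in the coefficients and the delays.

For a multi-index $m\in\Z_{\ge0}^{\ell}$, write $|m|=\sum m_i$ and $T_m=\sum m_i\tau_i$. Expanding $1/h$ in a geometric series gives
\begin{equation}\label{X}
X(t)=\sum_{T_m\le t}X_m(t-T_m),\qquad X_m(t)=t^{|m|}e^{at}\prod_{i=1}^{\ell}\frac{b_i^{m_i}}{m_i!}.
\end{equation}

We use the following broad notion of closed form.

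\begin{definition}
A complex-valued analytic function on a connected open subset of $\R^n$ is differentially algebraic if the field generated over $\C$ by the function and all its partial derivatives has finite transcendence degree.
\end{definition}

In one variable, this is equivalent to an equation $P(f,f',\dots,f^{(r)})=0$ with a nonzero polynomial $P$ over $\C$. Allowing $P$ to depend polynomially on the variable gives the same class. By the identity theorem, it suffices to check the property on a subinterval.

The class contains all \emph{elementary} functions, that is, those built by arithmetic operations, solving polynomial equations, exponentials and logarithms. It also contains Bessel, hypergeometric and elliptic functions with fixed parameters.

\begin{lemma}\label{Lem-impl}
Let $f$ be a continuous real function on a ball in $\R^n$. Let $\Phi(y,s)\not\equiv0$ be analytic on a connected open set containing the graph of $f$, and suppose that $\Phi(y,f(y))=0$. Then $f$ is analytic on some smaller ball. If $\Phi$ is differentially algebraic, so is $f$ on that ball.
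\end{lemma}

\Proof
If every $\partial_s^j\Phi$ vanished on the graph, then $\Phi$ would vanish on an open set. So there is a derivative $\Psi=\partial_s^j\Phi$ which vanishes on the graph, while $\partial_s\Psi\ne0$ at some point of the graph. Near this point, the implicit function theorem applied to the real or imaginary part of $\Psi$ shows that $f$ is analytic. Moreover $\partial_{y_i}f=-\partial_{y_i}\Psi/\partial_s\Psi$ there.

Algebraic relations persist under restriction to the graph. Thus, if $\Phi$ is differentially algebraic, the restrictions of its partial derivatives generate a field of finite transcendence degree. This field contains each $\partial_{y_i}f$, so it is closed under differentiation by the chain rule. Adjoining $f$ raises the transcendence degree by at most one.
\qed

\section{Moments of the stochastic equation--General case}

The two theorems of this section are known in substance; see \cite{AMR,LeiM} for the first and \cite{JVM,Kh,KM} for the second. We include short proofs of the forms we need.

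\subsection{Second moment}

As in \cite{WLL2}, the second moment is $M(t)=E(x(t)-Ex(t))^2$. Variation of constants and the It\^o isometry give $Ex=x_\phi$ and
\begin{equation}\label{M}
M(t)=\int_0^tX(t-s)^2\big[(\mu+\sigma x_\phi(s))^2+\sigma^2M(s)\big]ds.
\end{equation}
The framework of \cite{WLL2} therefore leads to the characteristic function
\begin{equation}\label{H}
H(\lambda)=1-\sigma^2J(\lambda),\qquad J(\lambda)=\int_0^\infty e^{-\lambda t}X(t)^2dt\quad(\Re\lambda>2\alpha_0).
\end{equation}
For real $\lambda>2\alpha_0$, Plancherel's theorem gives
\begin{equation}\label{Planch}
J(\lambda)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{d\omega}{h(\lambda/2+i\omega)\,h(\lambda/2-i\omega)}.
\end{equation}

\begin{theorem}\label{Thm-M}
\begin{enumerate}
\item[\textnormal{(i)}] $H$ has exactly one real root $\beta_0>2\alpha_0$. If $\mu=0$ and $\phi(0)\neq0$, then $e^{-\beta_0t}M(t)$ tends to a finite positive limit.
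\item[\textnormal{(ii)}] Assume $\alpha_0<0$ and $\mu\ne0$. The second moment is bounded for every $\phi$ if and only if $\sigma<\sigma_*$, where $\sigma_*=J(0)^{-1/2}$.
\end{enumerate}
\end{theorem}

\Proof
(i). On $(2\alpha_0,\infty)$ the function $J$ decreases strictly to $0$. If it were bounded, the Cauchy--Schwarz inequality would give $|1/h(s)|\le C(\Re s-\alpha_0)^{-1/2}$ for $\Re s>\alpha_0$. This is impossible, since $h$ has a root with real part $\alpha_0$. So $\beta_0$ exists and is unique.

The function $k(t)=\sigma^2e^{-\beta_0t}X(t)^2$ is a probability density. Both $k$ and $u(t)=e^{-\beta_0t}x_\phi(t)^2$ decay exponentially. For $\mu=0$, the function $\tilde M=e^{-\beta_0t}M$ satisfies $\tilde M=k*u+k*\tilde M$. The key renewal theorem \cite[Chapter XI]{Fe} gives $\tilde M(t)\to\int u\,dt/\int tk\,dt>0$.

(ii). If $\sigma^2J(0)<1$, take the supremum over $[0,T]$ in \eqref{M} to obtain a bound independent of $T$. Conversely, suppose that $M$ is bounded for $\phi=0$. Then
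$$
\lambda\mathcal L(M)(\lambda)\,H(\lambda)=\mu^2J(\lambda)\qquad(\lambda>0),
$$
and $\lambda\mathcal L(M)(\lambda)$ is nonnegative and bounded. Letting $\lambda\downarrow0$ gives $H(0)>0$.
\qed

\subsection{Commensurate delays}

\begin{theorem}\label{Thm-comm}
Suppose $\tau_i=n_i\delta$ with positive integers $n_i$. Put $A(z)=a+\sum b_iz^{n_i}$ and $S(z)=\lambda-A(z)-A(e^{-\delta\lambda}/z)$. For all large real $\lambda$,
\begin{equation}\label{closed}
J(\lambda)=\frac1{2\pi i}\oint_{|z|=e^{-\delta\lambda/2}}\frac{1+ze^{\delta A(z)}}{1-ze^{\delta A(z)}}\,\frac{dz}{zS(z)}.
\end{equation}
In particular, $H$ is elementary.
\end{theorem}

\Proof
Put $s=\lambda/2+i\omega$ and $z=e^{-\delta s}$. Then $h(s)=s-A(z)$ and $S(z)=h(s)+\overline{h(s)}$. As a function of $\omega$, $S$ is even, has period $2\pi/\delta$, and is positive for large $\lambda$. Since $|h|^{-2}=S^{-1}(1/h+1/\bar h)$, formula \eqref{Planch} becomes
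$$
J(\lambda)=\frac1\pi\lim_{T\to\infty}\int_{-T}^{T}\frac{d\omega}{S(z)h(s)}
=\frac{\delta}{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\frac{\coth(\delta h(s)/2)}{S(z)}\,d\omega.
$$
Here we used the symmetric sum $\sum_k(y+2\pi ik/\delta)^{-1}=(\delta/2)\coth(\delta y/2)$. As $e^{-\delta h(s)}=ze^{\delta A(z)}$, this is \eqref{closed}.

For large $\lambda$, the only poles inside the circle are those of $1/(zS(z))$. They are algebraic over $\C(\lambda,e^{-\delta\lambda})$. On an interval where their multiplicities are constant, the residues are elementary functions of $\lambda$.
\qed

\section{Equations with two delays}

In this section $\ell=2$, $\tau_1=1$ and $\tau_2=\tau>0$. The coefficients are fixed, and we write $J(\lambda,\tau)$. This function is defined on the open set
$$
\Omega=\{(\lambda,\tau)\in\R\times(0,\infty):\lambda>2\alpha_0(\tau)\}.
$$
Fractions $p/q$ are always positive and in lowest terms.

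\begin{theorem}\label{Thm-reg}
Assume $b_1b_2\neq0$. Let $f$ be either $\beta_0(\tau)$ on $(0,\infty)$, or $\sigma_*(\tau)$ on $\{\tau:\alpha_0(\tau)<0\}$. Then the following hold on the domain of $f$.
\begin{enumerate}
\item[\textnormal{(i)}] Near $p/q$, the function $f$ is of class $C^{p+q}$, and it is of class $C^{p+q+1}$ on each side up to $p/q$. Moreover,
\begin{equation}\label{jump}
f^{(p+q+1)}\Big(\frac pq+0\Big)-f^{(p+q+1)}\Big(\frac pq-0\Big)=(-1)^{q+1}q^{p+q+1}b_1^pb_2^q\,\gamma\neq0,
\end{equation}
where, with all quantities evaluated at $\tau=p/q$,
$$
\gamma=\frac{2e^{-p\beta_0}}{\int_0^\infty te^{-\beta_0t}X(t)^2dt}\quad\text{if } f=\beta_0,
\qquad \gamma=-\sigma_*^3\quad\text{if } f=\sigma_*.
$$
\item[\textnormal{(ii)}] At every irrational point, $f$ has derivatives of all orders and its Taylor series has a positive radius of convergence. The sum of this series agrees with $f$ on no interval.
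\item[\textnormal{(iii)}] No nonzero analytic function $\Phi$ on a connected open subset of $\R^2$ satisfies $\Phi(\tau,f(\tau))=0$ on an interval.
\end{enumerate}
\end{theorem}

For example, take $a=-3$ and $b_1=b_2=1$. Then $\alpha_0(\tau)$ is the simple real root of $h$, and it is negative and analytic for all $\tau>0$. Yet the boundary $\sigma=\sigma_*(\tau)$ of second moment boundedness contains no analytic arc.

The jump comes from the terms $m=(p,0)$ and $m=(0,q)$ of \eqref{X}, whose product starts at time $\max\{p,q\tau\}$. To prove the theorem we must control all the other terms at once, including where $|b_1|+|b_2|$ is large. The following proposition does this. Its proof is in Appendix A.

\begin{proposition}\label{Prop}
Let $b_1,b_2$ be arbitrary and $(\lambda_0,\tau_0)\in\Omega$. There are $r\in(0,\tau_0)$ and bounded holomorphic functions $J_*$ and $\Delta_\rho$ on
$$
V=\{(\lambda,\tau)\in\C^2:|\lambda-\lambda_0|<r,\ |\tau-\tau_0|<r\},
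$$
where $\rho$ runs over the rationals in $(\tau_0-r,\tau_0+r)$, with the following properties. They are real at real points, $\sum_\rho\sup_V|\Delta_\rho|<\infty$, and
\begin{equation}\label{stair}
J(\lambda,\tau)=J_*(\lambda,\tau)+\sum_{\rho<\tau}\Delta_\rho(\lambda,\tau)\qquad\text{on } V\cap\R^2\subset\Omega.
\end{equation}
Furthermore, as $\tau\to p/q$, locally uniformly in $\lambda$,
\begin{equation}\label{Delta}
\Delta_{p/q}(\lambda,\tau)=\frac{(q\tau-p)^{p+q+1}}{(p+q+1)!}\Big[2(-1)^{q+1}b_1^pb_2^qe^{-p\lambda}+O(q\tau-p)\Big].
\end{equation}
If $b_1b_2=0$, all $\Delta_\rho$ vanish.
\end{proposition}

\noindent\textit{Proof of Theorem \ref{Thm-reg}.}\ \
Fix $n\ge1$. By \eqref{Delta}, the function $\mathbf 1_{\{\tau>p/q\}}\Delta_{p/q}$ is of class $C^n$ when $p+q\ge n$. By Cauchy's estimates, its $C^n$ norm on the real points of a smaller bidisc is at most $C_n\sup_V|\Delta_{p/q}|$. Thus the sum of these terms converges in $C^n$. It follows that $J$ is of class $C^n$ off the finitely many lines $\tau=p/q$ with $p+q<n$, and that \eqref{stair} may be differentiated there term by term up to order $n$.

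In particular $J\in C^2(\Omega)$. Also
$$
\partial_\lambda J=-\int_0^\infty te^{-\lambda t}X(t)^2dt<0.
$$
By the implicit function theorem, $\beta_0$ is of class $C^n$ off the points $p/q$ with $p+q<n$. The same holds for $\sigma_*=J(0,\cdot)^{-1/2}$.

(i). Let $\rho=p/q$ and $n=p+q$. Apply Proposition \ref{Prop} at $(\beta_0(\rho),\rho)$, and put
$$
J^-=J-\mathbf 1_{\{\tau>\rho\}}\Delta_\rho,\qquad J^+=J^-+\Delta_\rho.
$$
Every other fraction $p'/q'$ close enough to $\rho$ has $p'+q'\ge n+1$. Hence $J^\pm$ are of class $C^{n+1}$ near the base point. We have $J=J^-$ for $\tau\le\rho$ and $J=J^+$ for $\tau\ge\rho$.

The equations $\sigma^2J^\pm(\lambda,\tau)=1$ have $C^{n+1}$ solutions $\lambda=\beta^\pm(\tau)$ through the base point, and these agree with $\beta_0$ on the respective sides. Subtracting the two equations gives
$$
J^-(\beta^+,\tau)-J^-(\beta^-,\tau)=-\Delta_\rho(\beta^+,\tau).
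$$
By the mean value theorem,
$$
\beta^+(\tau)-\beta^-(\tau)=\frac{(1+o(1))\,\Delta_\rho(\beta^+(\tau),\tau)}{|\partial_\lambda J(\beta_0(\rho),\rho)|}\qquad(\tau\to\rho).
$$
Together with \eqref{Delta} and Taylor's formula, this proves \eqref{jump} for $\beta_0$.

For $\sigma_*$, use the base point $(0,\rho)$ and the relation
$$
J^+(0,\tau)^{-1/2}-J^-(0,\tau)^{-1/2}=-\big(\tfrac12\sigma_*(\rho)^3+o(1)\big)\Delta_\rho(0,\tau).
$$

(ii). Let $\tau_0$ be irrational. For each $n$, the function $f$ is of class $C^n$ in some neighborhood of $\tau_0$. Apply Proposition \ref{Prop} at $(\beta_0(\tau_0),\tau_0)$ or at $(0,\tau_0)$. By termwise differentiation, $J$ has the same partial derivatives at this point as the holomorphic function
$$
\hat J=J_*+\sum_{\rho<\tau_0}\Delta_\rho.
$$
These derivatives determine those of $f$. So the Taylor series of $f$ is that of the analytic solution of $\sigma^2\hat J(\lambda,\tau)=1$, or that of $\hat J(0,\tau)^{-1/2}$, and it converges near $\tau_0$. Its sum cannot agree with $f$ on an interval, because by (i) $f$ is analytic on no interval.

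(iii). This follows from (i) and Lemma \ref{Lem-impl}.
\qed

The assumption $b_1b_2\ne0$ is necessary. If it fails, then $J=J_*$ locally, and both $\beta_0$ and $\sigma_*$ are analytic.

\section{Equations with incommensurate delays}

Theorem \ref{Thm-reg} does not exclude a separate closed formula for each choice of delays, and Theorem \ref{Thm-comm} provides one for commensurate delays. We now show that there are no other cases. Throughout this section $\ell$ is arbitrary and the delays $0<\tau_1<\dots<\tau_\ell$ are fixed.

\begin{theorem}\label{Thm-DA}
Assume $b_1\cdots b_\ell\ne0$. The following are equivalent:
\begin{enumerate}
\item[\textnormal{(i)}] the delays are commensurate;
\item[\textnormal{(ii)}] $H(\lambda)$ is elementary;
\item[\textnormal{(iii)}] $H(\lambda)$ is differentially algebraic.
\end{enumerate}
\end{theorem}

We need three lemmas. Write $\vartheta=w\,d/dw$.

\begin{lemma}\label{Lem-sample}
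Assume that $b_1\cdots b_\ell\ne0$, that the delays are not commensurate, and that $H$ is differentially algebraic. Then there is an index $\nu$ with $\tau_\nu/\tau_1\notin\Q$ such that the series
$$
F(w)=\sum_{n\ge0}X(n\tau_\nu)w^n
$$
satisfies $P(F,\vartheta F,\dots,\vartheta^rF)=0$ for some nonzero polynomial $P$ over $\C$.
\end{lemma}

\Proof
\emph{Step 1: a formal equation.} The function $G(\lambda)=(\lambda-2a)J(\lambda)$ is differentially algebraic. So $P_0(G,G',\dots,G^{(r)})=0$ for some nonzero polynomial $P_0$ with constant coefficients.

Put $y=(\lambda-2a)^{-1}$ and $\Lambda=\{T_m:m\in\Z_{\ge0}^\ell\}$. The set $\Lambda$ is closed under addition and has finitely many points in each bounded interval. Thus the formal series $\sum_{T\in\Lambda}c_T(y)e^{-\lambda T}$ with polynomials $c_T$ form a ring. This ring carries the derivation
\begin{equation}\label{deriv}
\frac{d}{d\lambda}\big(y^je^{-\lambda T}\big)=-Ty^je^{-\lambda T}-jy^{j+1}e^{-\lambda T}.
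\end{equation}

Square \eqref{X}, and consider a pair $(m,m')$ with $T_m\ge T_{m'}$. Write
\begin{equation}\label{pair}
e^{-2at}X_m(t)X_{m'}(t+T_m-T_{m'})=\sum_{j\ge|m|}g_jt^j,
\end{equation}
which is a polynomial. The contribution of this pair to $G$ is
$$
e^{-\lambda T_m}\sum_j j!\,g_jy^j,
$$
and the pair $(m',m)$ has the same contribution. Summing over all ordered pairs defines a formal series $\hat G$.

Let $G_T$ be the finite sum of the terms of $\hat G$ with exponent at most $T$. Then $G-G_T$ is $\lambda-2a$ times the Laplace transform of an exponentially bounded function which vanishes on $[0,T+2\eta)$, for some $\eta>0$. So $G-G_T$ and each of its derivatives are $O(e^{-\lambda(T+\eta)})$ as $\lambda\to+\infty$. Since $G_T$ and its derivatives stay bounded,
$$
P_0(G_T,G_T',\dots,G_T^{(r)})=O(e^{-\lambda(T+\eta)}).
$$
A nonzero polynomial in $y$ does not decay exponentially. Hence all terms on the left with exponent at most $T$ vanish. These terms are the same for $G_T$ and $\hat G$. As $T$ is arbitrary, $P_0(\hat G,\hat G',\dots,\hat G^{(r)})=0$ formally.

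\emph{Step 2: choice of $\nu$.} On the $\Q$-span of the delays, choose a $\Q$-linear real function $\psi_0$ with $\psi_0(\tau_1)=0$ and $\max_i\psi_0(\tau_i)>0$. Let $\tau_\nu$ be the largest delay at which the maximum is attained. Then $\tau_\nu/\tau_1$ is irrational. For small $\eta>0$, the function $\psi_0(T)+\eta T$ has a strict maximum over the delays at $\tau_\nu$. Normalizing it, we obtain an additive function $\psi$ with
$$
\psi(\tau_\nu)=1,\qquad\psi(\tau_i)<1\quad(i\ne\nu).
$$

\emph{Step 3: the part of weight zero.} Give the monomial $y^je^{-\lambda T}$ the weight $j-\psi(T)$. In \eqref{pair} we have $j\ge|m|\ge\psi(T_m)$, so all weights in $\hat G$ are nonnegative. Weight zero requires $m=ne_\nu$ and $j=n$, where $e_\nu$ is the $\nu$th unit vector. In that case
$$
n!\,g_n=b_\nu^n\,X_{m'}(n\tau_\nu-T_{m'}).
$$
For $n\ge1$ this vanishes if $T_{m'}=n\tau_\nu$, while the pairs with $T_{m'}<n\tau_\nu$ occur in both orders. By \eqref{X}, the part of $\hat G$ of weight zero is therefore
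$$
1+2\sum_{n\ge1}X(n\tau_\nu)w^n=2F(w)-1,\qquad w=b_\nu ye^{-\lambda\tau_\nu}.
$$

Weights add under multiplication. So, on series with nonnegative weights, taking the part of weight zero is a ring homomorphism. By \eqref{deriv}, it sends $\hat G^{(j)}$ to $(-\tau_\nu\vartheta)^j(2F-1)$. The lemma follows with
$$
P(Y_0,\dots,Y_r)=P_0\big(2Y_0-1,\,-2\tau_\nu Y_1,\,\dots,\,2(-\tau_\nu)^rY_r\big).
$$
\qed

The next lemma is Hurwitz's recursion \cite{Hu}.

\begin{lemma}\label{Lem-Hur}
Suppose that $F=\sum f_nw^n$ satisfies $P(F,\vartheta F,\dots,\vartheta^rF)=0$ with $P\ne0$. Then there are a finitely generated subring $\mathcal R\subset\C$ and a nonzero polynomial $L$ over $\C$ such that, for all large $n$,
$$
L(n)f_n\in\mathcal R[f_0,\dots,f_{n-1}].
$$
\end{lemma}

\Proof
Take $P$ of least total degree, and let $\mathcal R$ be generated over $\Z$ by its coefficients. By minimality, the series $S_j=(\partial P/\partial Y_j)(F,\dots,\vartheta^rF)$ are not all zero. Let $k$ be their least order. Put $L(n)=\sum_js_jn^j$, where $s_j$ is the coefficient of $w^k$ in $S_j$. Then $L\neq0$.

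Let $n>k$ and $F_n=\sum_{j<n}f_jw^j$. Taylor's formula at $F$ gives
\begin{align*}
P(F_n,\dots,\vartheta^rF_n)&=-\sum_jS_j\,\vartheta^j(F-F_n)+O(w^{2n})\\
&=-L(n)f_nw^{n+k}+O(w^{n+k+1}).
\end{align*}
The coefficients on the left belong to $\mathcal R[f_0,\dots,f_{n-1}]$.
\qed

\begin{lemma}\label{Lem-prime}
Let $\theta>1$ be irrational and let $Q$ be a nonzero polynomial over $\Z$. There are infinitely many positive integers $n$ such that $\lfloor n\theta\rfloor$ is a prime which does not divide $Q(n)$.
\end{lemma}

The proof is in Appendix B.

\medskip
\noindent\textit{Proof of Theorem \ref{Thm-DA}.}\ \
Theorem \ref{Thm-comm} shows that (i) implies (ii), and elementary functions are differentially algebraic. Suppose that (iii) holds and (i) fails. Take $\nu$ from Lemma \ref{Lem-sample}, and put
$$
\theta=\tau_\nu/\tau_1>1,\qquad f_n=X(n\tau_\nu).
$$
Take $\mathcal R$ and $L$ from Lemma \ref{Lem-Hur}. Adjoin to $\mathcal R$ the coefficients of $L$, the inverse of its leading coefficient, and all the numbers $b_i^{\pm1}$, $\tau_i^{\pm1}$, $e^{\pm a\tau_i}$. The ring remains finitely generated.

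Let $n$ be large and suppose that $p=\lfloor n\theta\rfloor$ is prime. Then $n<p$ and $p\tau_2>(p+1)\tau_1$. Put $\mathcal R_p=\mathcal R[1/(p-1)!]$.

If $j<n$, then $j\tau_\nu<(p+1)\tau_1-\tau_\nu<p\tau_1$. So every term of \eqref{X} at $t=j\tau_\nu$ has $|m|<p$, and $f_j\in\mathcal R_p$. By Lemma \ref{Lem-Hur},
\begin{equation}\label{Lf}
L(n)f_n\in\mathcal R_p.
\end{equation}

At $t=n\tau_\nu$ we have $p\tau_1<t<(p+1)\tau_1$. Exactly one term of \eqref{X} has some $m_i\ge p$, namely $m=pe_1$. Therefore
$$
f_n-\frac{b_1^p\,(n\tau_\nu-p\tau_1)^p\,e^{a(n\tau_\nu-p\tau_1)}}{p!}\in\mathcal R_p.
$$
Thus $pf_n$ is congruent modulo $p\mathcal R_p$ to
$$
b_1^p\,(n\tau_\nu)^p\,e^{a(n\tau_\nu-p\tau_1)}/(p-1)!.
$$
This number is a unit of $\mathcal R_p$, because $n<p$. Multiplying \eqref{Lf} by $p$, we conclude that
\begin{equation}\label{Lp}
L(n)\in p\mathcal R_p.
\end{equation}

It remains to pass to rational integers. By the Nullstellensatz, the finitely generated $\Q$-algebra $\Q[\mathcal R]$ has a homomorphism $\iota$ onto a number field $K$. Choose an integer $N\ge1$ with $\iota(\mathcal R)\subset\mathcal O_K[1/N]$. The polynomial $\iota(L)$ is nonzero, since the leading coefficient of $L$ is a unit. Its norm from $K$ to $\Q$, multiplied by a suitable power of $N$, is a nonzero polynomial $Q$ over $\Z$. None of these choices depends on $n$.

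By \eqref{Lp}, $Q(n)\in p\,\Z[1/(N(p-1)!)]$. Hence $p$ divides $Q(n)$ whenever $n$ is large and $p=\lfloor n\theta\rfloor$ is prime. This contradicts Lemma \ref{Lem-prime}.
\qed

A characteristic function is not unique, so one might hope for a simpler function with the same relevant zeros. The next theorem concerns the growth rate and the boundary themselves.

\begin{theorem}\label{Thm-boundary}
Assume that the delays are not commensurate.
\begin{enumerate}
\item[\textnormal{(i)}] Fix $a$ and nonzero $b_1,\dots,b_\ell$. No nonzero differentially algebraic function $\Phi(\lambda,\sigma)$ satisfies $\Phi(\beta_0(\sigma),\sigma)=0$ on an interval of values of $\sigma$.
\item[\textnormal{(ii)}] No nonzero differentially algebraic function $\Phi(a,b_1,\dots,b_\ell,\sigma)$ vanishes on a nonempty relatively open part of the boundary $\sigma=\sigma_*(a,b_1,\dots,b_\ell)$ over the region $\alpha_0<0$.
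\end{enumerate}
\end{theorem}

\Proof
(i). The curve $\lambda=\beta_0(\sigma)$ is the graph $\sigma=J(\lambda)^{-1/2}$. By Lemma \ref{Lem-impl}, such a $\Phi$ would make $J$ differentially algebraic, contrary to Theorem \ref{Thm-DA}.

(ii). By \eqref{Planch}, $\sigma_*$ is continuous. If $\Phi$ existed, Lemma \ref{Lem-impl} would make $\sigma_*$ differentially algebraic on some ball. Choose a point of this ball with all $b_i\neq0$. The function $e^{-\lambda t/2}X(t)$ is the fundamental solution of \eqref{dde} with coefficients $a-\lambda/2$ and $b_ie^{-\lambda\tau_i/2}$. So, for small $\lambda$,
$$
J(\lambda)=\sigma_*\big(a-\lambda/2,\,b_1e^{-\lambda\tau_1/2},\dots,b_\ell e^{-\lambda\tau_\ell/2}\big)^{-2}.
$$
Restrict $\sigma_*$ and its partial derivatives to this curve. Together with the functions $e^{-\lambda\tau_i/2}$, they generate a field of finite transcendence degree which is closed under $d/d\lambda$ and contains $J$. This again contradicts Theorem \ref{Thm-DA}.
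\qed

For stable drift and purely additive noise, the stationary variance is $\mu^2J(0)=\mu^2\sigma_*^{-2}$. Thus (ii) also shows that the elementary variance formula of K\"uchler and Mensch \cite{KM} has no counterpart for any incommensurate set of delays, such as $1$ and $\sqrt2$.

In summary, the Laplace transform method of \cite{LeiM,WLL2} still defines a characteristic function for several delays. For \eqref{sdde} with nonzero delay coefficients, however, analytic dependence on the delays fails already with two delays, and closed forms exist only for commensurate delays. The same obstructions apply to any formula intended for a class of systems that includes \eqref{sdde}. We have not classified the individual higher dimensional systems, or the equations with delayed noise, that avoid them.

\appendix

\section{Proof of Proposition \ref{Prop}}

\Proof
Put $c_0=a-\lambda/2$, $c_1=b_1e^{-\lambda/2}$ and $c_2=b_2e^{-\lambda\tau/2}$, so that
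$$
h(\lambda/2+\zeta)=\zeta-c_0-c_1e^{-\zeta}-c_2e^{-\tau\zeta}.
$$
Let $\kappa$ be the sum of the suprema of $|c_0|,|c_1|,|c_2|$ on the bidisc of radius $1$ about $(\lambda_0,\tau_0)$, and put $R=2e\kappa$. Choose $r<\min\{1,\tau_0,1/(2R)\}$ so small that $V\cap\R^2\subset\Omega$ and that $h(\lambda/2+i\omega)$ is bounded away from zero for $(\lambda,\tau)\in V$ and $|\omega|\le R$. Then the part $J_0$ of \eqref{Planch} over $|\omega|\le R$ is bounded and holomorphic on $V$. Write $U=(\tau_0-r,\tau_0+r)$.

For $j\ge0$ and $k\in\Z^2$, define $C_{j,k}(\lambda,\tau)$ by
$$
\sum_kC_{j,k}z_1^{k_1}z_2^{k_2}=\sum_{n=0}^j(-1)^{n+1}\Big(c_0+\frac{c_1}{z_1}+\frac{c_2}{z_2}\Big)^{j-n}(c_0+c_1z_1+c_2z_2)^n.
$$
Then $C_{j,k}=0$ unless $|k_1|+|k_2|\le j$, and
\begin{equation}\label{Cbound}
\sum_k\sup_V|C_{j,k}|\le(j+1)\kappa^j.
\end{equation}

At a real point of $V$, and for $|\omega|\ge R$, expand both factors in \eqref{Planch} in geometric series. The sum of the absolute values of the terms is $O(\omega^{-2})$, so we may integrate term by term. With $s_k(\tau)=k_1+k_2\tau$, we obtain
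\begin{equation}\label{expand}
J=J_0+\sum_{j,k}C_{j,k}\,I_j(s_k(\tau)),\qquad I_j(s)=\frac1{2\pi}\int_{|\omega|\ge R}\frac{e^{i\omega s}}{(i\omega)^{j+2}}\,d\omega.
\end{equation}

Let $\Gamma^+$ and $\Gamma^-$ be the left and right halves, respectively, of the circle $|\zeta|=R$, both directed from $-iR$ to $iR$. Define the entire functions
$$
I_j^\pm(s)=-\frac1{2\pi i}\int_{\Gamma^\pm}\frac{e^{\zeta s}}{\zeta^{j+2}}\,d\zeta.
$$
Closing the contour in the left or right half-plane shows that $I_j(s)=I_j^\pm(s)$ for $\pm s\ge0$. The residue at the origin gives
\begin{equation}\label{Idiff}
I_j^+(s)-I_j^-(s)=\frac{s^{j+1}}{(j+1)!}.
\end{equation}

Call the sign $\pm$ \emph{admissible} for $k$ if $\pm s_k(\theta)\ge0$ for some $\theta\in U$. In that case $|e^{\zeta s_k(\theta)}|\le1$ on $\Gamma^\pm$. If $|k_2|\le j$, then also $|s_k(\tau)-s_k(\theta)|\le2rj$ on $V$. Hence
$$
\sup_V|I_j^\pm(s_k(\tau))|\le R^{-j-1}e^{2rRj}\le R^{-j-1}e^j.
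$$
By \eqref{Cbound}, summing over all $j$, $k$ and admissible signs gives
\begin{equation}\label{normal}
\sum\sup_V\big|C_{j,k}\,I_j^\pm(s_k(\tau))\big|\le\frac2R\sum_{j\ge0}(j+1)2^{-j}<\infty.
\end{equation}

Define $J_*$ by the right side of \eqref{expand}, with each $I_j$ replaced by $I_j^\pm$ according to the sign of $s_k$ just to the right of $\tau_0-r$. For $k=0$ take the plus sign. By \eqref{normal}, $J_*$ is bounded and holomorphic on $V$.

The function $s_k$ changes sign in $U$ exactly when $k=l(-p,q)$ with $l\in\Z\setminus\{0\}$ and $p/q\in U$. Its sign then passes from $-\operatorname{sgn}l$ to $\operatorname{sgn}l$, and both signs are admissible. By \eqref{Idiff}, formula \eqref{stair} holds with
$$
\Delta_{p/q}=\sum_{l\neq0}\ \sum_{j\ge|l|(p+q)}\operatorname{sgn}(l)\,C_{j,l(-p,q)}\,\frac{\big(l(q\tau-p)\big)^{j+1}}{(j+1)!},
$$
and \eqref{normal} gives $\sum_\rho\sup_V|\Delta_\rho|<\infty$. These functions are real at real points, and hence so is $J_*$. Each $C_{j,l(-p,q)}$ is divisible by $c_1c_2$ as a polynomial in $c_0,c_1,c_2$, so $\Delta_{p/q}=0$ if $b_1b_2=0$.

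All terms of $\Delta_{p/q}$ are divisible by $(q\tau-p)^{p+q+2}$, except the two with $j=p+q$ and $l=\pm1$. For these,
$$
C_{p+q,(-p,q)}=(-1)^{q+1}c_1^pc_2^q,\qquad C_{p+q,(p,-q)}=(-1)^{p+1}c_1^pc_2^q.
$$
Each of the two terms therefore equals
$$
(-1)^{q+1}c_1^pc_2^q\,\frac{(q\tau-p)^{p+q+1}}{(p+q+1)!}.
$$
At $\tau=p/q$ we have $c_1^pc_2^q=b_1^pb_2^qe^{-p\lambda}$. This proves \eqref{Delta}.
\qed

\section{Proof of Lemma \ref{Lem-prime}}

\Proof
Vinogradov's theorem \cite[Chapter XI]{Vi} states that, for irrational $\alpha$, the numbers $\alpha p$ with $p$ prime are uniformly distributed modulo $1$. Write $\{\cdot\}$ for the fractional part. A prime $p$ equals $\lfloor n\theta\rfloor$ for some $n$, necessarily unique, exactly when $\{-p/\theta\}<1/\theta$. With the prime number theorem, this gives
\begin{equation}\label{Beatty}
\#\{n\in(x,2x]:\lfloor n\theta\rfloor\text{ is prime}\}\sim\frac{x}{\log x}.
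\end{equation}
We show that, along a sequence $x\to\infty$, only $o(x/\log x)$ integers $n\in(x,2x]$ satisfy $\lfloor n\theta\rfloor\mid Q(n)$. We use divided differences, a standard device for counting integer points near curves; see, for example, \cite{FT}.

Let $D=\deg Q$. The convergents of $\theta$ from below provide integers $u\ge v\ge1$, with $v$ arbitrarily large, such that
$$
0<\varepsilon:=v\theta-u<1/v.
$$
Put $x=\varepsilon^{-D(D+1)-3}$. Group the integers $n\in(x,2x]$ according to the value of the integer
$$
c=v\lfloor n\theta\rfloor-un=\varepsilon n-v\{n\theta\}.
$$
Since $\varepsilon x-v<c\le2\varepsilon x$, there are at most $\varepsilon x+v+1\le3\varepsilon x$ groups. Two members of one group differ by less than $v/\varepsilon<\varepsilon^{-2}$.

Fix a group and put $\xi=c/u$. Then $(\varepsilon^{-1}-1)/\theta<\xi\le2x$. For small $\varepsilon$ it follows that
$$
0<|Q(-\xi)|\le Cx^D,
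$$
where $C$ depends only on $Q$. On this group, $Q(n)/\lfloor n\theta\rfloor=g(n)$, where
$$
g(t)=\frac vu\,\frac{Q(t)}{t+\xi}.
$$

Suppose that $g$ takes integer values at $D+1$ distinct members $n_0,\dots,n_D$ of the group. The difference $g(t)-(v/u)Q(-\xi)/(t+\xi)$ is a polynomial of degree less than $D$. Taking the divided difference of order $D$ gives
$$
\sum_{i=0}^D\frac{g(n_i)}{\prod_{j\ne i}(n_i-n_j)}=(-1)^D\,\frac vu\,\frac{Q(-\xi)}{\prod_{i=0}^D(n_i+\xi)}.
$$
The right side is nonzero and has absolute value at most $C/x=C\varepsilon^{D(D+1)+3}$. The left side becomes an integer on multiplication by $\prod_{i<j}(n_j-n_i)$, so its absolute value is at least $\varepsilon^{D(D+1)}$. This is impossible for small $\varepsilon$.

Thus each group contains at most $D$ integers with $\lfloor n\theta\rfloor\mid Q(n)$. Their total number is at most $3D\varepsilon x=o(x/\log x)$ as $\varepsilon\to0$. Comparison with \eqref{Beatty} proves the lemma.
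\qed

\begin{thebibliography}{99}

\bibitem{AMR} J. A. D. Appleby, X. Mao and M. Riedle, Geometric Brownian motion with delay: mean square characterisation, Proc. Amer. Math. Soc., {\bf 137} (2009) 339--348.

\bibitem{AT} J. A. D. Appleby and W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.

\bibitem{BP} C. T. H. Baker and C. A. H. Paul, Pitfalls in parameter estimation for delay differential equations, SIAM J. Sci. Comput., {\bf 18} (1997) 305--314.

\bibitem{EK} A. V. Egorov and V. L. Kharitonov, Approximation of delay Lyapunov matrices, Internat. J. Control, {\bf 91} (2018) 2588--2596.

\bibitem{Fe} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.

\bibitem{FT} M. Filaseta and O. Trifonov, The distribution of fractional parts with applications to gap results in number theory, Proc. London Math. Soc., {\bf 73} (1996) 241--278.

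\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, New York, 1993.

\bibitem{Hu} A. Hurwitz, Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique, Ann. Sci. \'Ecole Norm. Sup. (3), {\bf 6} (1889) 327--332.

\bibitem{JVM} E. Jarlebring, J. Vanbiervliet and W. Michiels, Characterizing and computing the $\mathcal H_2$ norm of time-delay systems by solving the delay Lyapunov equation, IEEE Trans. Automat. Control, {\bf 56} (2011) 814--825.

\bibitem{Kh} V. L. Kharitonov, Time-Delay Systems: Lyapunov Functionals and Matrices, Birkh\"auser, Boston, 2013.

\bibitem{KM} U. K\"uchler and B. Mensch, Langevins stochastic differential equation extended by a time-delayed term, Stochastics Stochastics Rep., {\bf 40} (1992) 23--42.

\bibitem{LeiM} J. Lei and M. C. Mackey, Stochastic differential delay equation, moment stability, and application to hematopoietic stem cell regulation system, SIAM J. Appl. Math., {\bf 67} (2007) 387--407.

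\bibitem{MB} J. M. Mahaffy and T. C. Busken, Regions of stability for a linear differential equation with two rationally dependent delays, arXiv:1308.1427.

\bibitem{Os} A. Ostrowski, \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z., {\bf 8} (1920) 241--298.

\bibitem{Vi} I. M. Vinogradov, The Method of Trigonometrical Sums in the Theory of Numbers, Interscience, London, 1954.

\bibitem{WLL1} Z. Wang, X. Li and J. Lei, Moment boundedness of linear stochastic delay differential equation with distributed delay, arXiv:1203.4017.

\bibitem{WLL2} Z. Wang, X. Li and J. Lei, Second moment boundedness of linear stochastic delay differential equations, arXiv:1210.2809.

\end{thebibliography}

\end{document}
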